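# Robust Abstracted Model Reduction: A Direct Proof of the Corrected Stability and Accuracy Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** In abstracted model reduction, a subsystem is reduced in feedback with a low-order substitute for its environment. The main theorem of Poort, Janssen, Besselink, Fey and van de Wouw concerns a stable linear interconnection with stable, bounded abstraction and reduction errors. It gives a scaled matrix inequality under which the reduced subsystem, reconnected to the true environment, yields a stable and accurate model. This paper gives a short proof that uses three loop equations, the maximum modulus principle and a norm estimate. The printed statement needs two corrections: a sign in the nominal model, which is immaterial for diagonal scalings, and the exclusion of the case in which neither the matrix inequality nor the error bounds have any margin. Counterexamples show that neither correction can be omitted. The corrected theorem is proved for the full class of weights and scalings, with an explicit error bound.

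**Index Terms:** Model reduction, interconnected systems, internal stability, error bounds, small gain.

## I. Introduction

Models of large engineering systems are usually assembled from subsystem models, and it is convenient to keep this structure when their order is reduced. Reducing each subsystem in isolation is cheap, but may discard dynamics that matter once the subsystems are coupled [2]. Methods that take the coupling into account, such as [3], [4], require computations with the entire assembly.

Poort et al. [1] proposed an intermediate method, called *abstracted reduction*. The environment of a subsystem is replaced by a low-order abstraction, the subsystem is reduced inside this smaller loop, and the true environment is then restored. Their main theorem [1, Theorem 2] turns bounds on the abstraction and reduction errors into a guarantee of well-posedness, internal stability and accuracy. It builds on the robust performance approach of Janssen et al. [5], [6], which has also been adapted recently to power grids with additive subsystem errors [7].

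The proof in [1], which is the only one known to us, has two stages. First, the reduced subsystem is recovered by inverting a linear fractional transformation (LFT), and the resulting nested LFTs are merged by repeated use of a composition formula [8]. Second, a fictitious performance block is added, a structured singular value criterion from [5] is applied, and the structured singular value is replaced by its scaled upper bound [9].

The first contribution of this paper is a proof that needs none of these tools. We never solve for the reduced subsystem. Instead, we observe that the definitions of the two errors already form three *linear* equations. Solving them gives the closed-loop transfer matrices of the reduced interconnection, from which stability and accuracy follow directly. Beyond linear algebra, only the maximum modulus principle is used.

The second contribution concerns the statement, which is false as printed in the arXiv text of [1]. (We have not compared later versions.) A minus sign that occurs in the derivation is missing from the nominal model. In addition, the hypothesis is a non-strict inequality, whereas the proof uses a strict one. We restore the sign and prove the theorem whenever either the matrix inequality or the error bounds hold with a margin. We also give a counterexample for each of the two defects.

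The nominal model and the choice of error channels are due to [1]. The estimates follow classical ideas: the small-gain argument [10], Redheffer's norm estimate for feedback connections of contractions [11], and commuting scalings [9], [12]. All are proved here in the form needed.

Section II sets up the problem, and Section III contains the complete proof. Section IV treats frequency-dependent specifications. Section V presents the counterexamples, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $(\cdot)^H$ is the conjugate transpose, and $\operatorname{col}$ stacks blocks vertically. The closed right half-plane, including $\infty$, is $\overline{\mathbb C}_+$. The real rational matrices without poles in $\overline{\mathbb C}_+$ form $\mathcal{RH}_\infty$, with norm $\|F\|_\infty=\sup_{\omega\in\mathbb R}\|F(i\omega)\|$. For such $F$, the maximum modulus principle, applied to $a^HFb$ for unit vectors $a,b$, gives $\|F(s)\|\le\|F\|_\infty$ on $\overline{\mathbb C}_+$.

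## II. Problem Setting

### A. System, environment and errors

The system $\Sigma$ and its environment $E=\begin{bmatrix}E_{11}&E_{12}\\E_{21}&E_{22}\end{bmatrix}$ are proper real rational matrices of sizes $p\times m$ and $(p_C+m)\times(m_C+p)$. Their interconnection is

$$
\mathcal F_l(E,\Sigma)=E_{11}+E_{12}ME_{21},\qquad M:=\Sigma(I-E_{22}\Sigma)^{-1}. \tag{1}
$$

It is *well-posed* if $I-E_{22}\Sigma$ has a proper inverse. For $E\in\mathcal{RH}_\infty$, it is *internally stable* if $\begin{bmatrix}I&-E_{22}\\-\Sigma&I\end{bmatrix}$ has an inverse in $\mathcal{RH}_\infty$. The standing assumption is that of [1].

**Assumption 1.** The interconnection (1) is well-posed, and $\Sigma,E,M\in\mathcal{RH}_\infty$.

Let the proper real rational matrices $\hat E$ and $\hat\Sigma$ be the abstracted environment and the reduced system. The loops that $\hat E_{22}$ forms with $\Sigma$ and with $\hat\Sigma$ are taken to be well-posed, so that the reduction error is defined. Neither these loops nor $\hat\Sigma$ need be stable. Write

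$$
R:=I-E_{22}\hat\Sigma,\qquad \hat R:=I-\hat E_{22}\hat\Sigma,\qquad T:=\Sigma(I-\hat E_{22}\Sigma)^{-1}.
$$

The *abstraction error* and the *reduction error* are

$$
A:=\hat E_{22}-E_{22},\qquad B:=\hat\Sigma\hat R^{-1}-T. \tag{2}
$$

In [1] they are called $\Lambda_{E,22}$ and $\tilde\Lambda_F$. The invertible augmentation weights $G_u,G_y$ used there cancel in $\tilde\Lambda_F$. If $R$ is invertible, the error of the interconnection is

$$
\Lambda_C:=\mathcal F_l(E,\hat\Sigma)-\mathcal F_l(E,\Sigma)=E_{12}(\hat\Sigma R^{-1}-M)E_{21}. \tag{3}
$$

### B. Weights, scalings and nominal model

The weights

$$
V=\operatorname{diag}(V_E,V_F,V_E,V_C),\qquad W=\operatorname{diag}(W_E,W_F,W_E,W_C)
$$

have square diagonal blocks and belong to $\mathcal{RH}_\infty$, as do their inverses. The weighted errors are

$$
\Delta_E:=W_E^{-1}AV_E^{-1},\qquad \Delta_F:=W_F^{-1}BV_F^{-1}.
$$

The set $\mathbb D$ of scalings $(D_\ell,D_r)$ is parametrized by a Hermitian matrix $S\succ0$ in $\mathbb C^{2\times2}$ and a scalar $d>0$, through

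$$
D_\ell=\begin{bmatrix}S_{11}I_p&O&S_{12}I_p&O\\O&dI_m&O&O\\S_{21}I_p&O&S_{22}I_p&O\\O&O&O&I_{p_C}\end{bmatrix}. \tag{4}
$$

The matrix $D_r$ is given by the same formula with block sizes $m,p,m,m_C$. Finally, the nominal model is

$$
N=\begin{bmatrix}N_{11}&N_{12}\\N_{21}&O\end{bmatrix}:=
\left[\begin{array}{ccc|c}
-M&I&M&ME_{21}\\
-I&O&O&E_{21}\\
-M&O&M&ME_{21}\\ \hline
-E_{12}M&E_{12}&E_{12}M&O
\end{array}\right]. \tag{5}
$$

The matrix printed in [1] lacks the minus signs in the first block column. We denote that matrix by $N^+$.

### C. Problem statement

Given bounds on $\Delta_E$ and $\Delta_F$, and a scaled bound on $\mathcal N:=VNW$, the task is to show that

1. $\mathcal F_l(E,\hat\Sigma)$ is well-posed and internally stable, and
2. $\|V_C\Lambda_CW_C\|_\infty<1$.

## III. Error Analysis and Proof of the Guarantee

### A. Linear error relations

We first express the reduced loop in terms of the errors. Put

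$$
\Lambda:=\operatorname{diag}(A,B,A),\qquad H:=\operatorname{col}(M,I,M).
$$

**Lemma 1.** Suppose that $I-N_{11}\Lambda$ is invertible as a rational matrix. Let $K:=(I-N_{11}\Lambda)^{-1}H$, and let $K_1$ be its first block row. Then $R$ is invertible,

$$
R^{-1}=I+E_{22}K_1,\qquad \hat\Sigma R^{-1}=K_1, \tag{6}
$$

and

$$
\begin{bmatrix}KE_{21}\\\Lambda_C\end{bmatrix}=N\begin{bmatrix}\Lambda KE_{21}\\I\end{bmatrix}. \tag{7}
$$

*Proof.* The three blocks of $X:=\operatorname{col}(\hat\Sigma,\hat R,T\hat R)$ satisfy

$$
X_1=X_3+BX_2,\qquad X_2=R-AX_1,\qquad X_3=M(X_2+AX_3). \tag{8}
$$

The first two equations restate (2). The third holds because $I+AT=(I-E_{22}\Sigma)(I-\hat E_{22}\Sigma)^{-1}$, so that $M(I+AT)=T$.

Substitute the second equation into the third, and the result into the first. This gives $X=N_{11}\Lambda X+HR$, that is, $X=KR$. In particular, $\hat\Sigma=K_1R$. Hence $I=R+E_{22}\hat\Sigma=(I+E_{22}K_1)R$, which proves (6).

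Multiplying $K=N_{11}\Lambda K+H$ on the right by $E_{21}$ gives the upper part of (7). The first block row of the same equation reads $K_1-M=[\,-M\ \ I\ \ M\,]\Lambda K$. With (3) and (6), this gives the lower part. ∎

### B. Stability and accuracy

**Theorem 1.** Let Assumption 1 hold, let $V,W$ be as in Section II-B, and let $\gamma,\rho\ge0$ satisfy $\gamma\rho<1$. Suppose that some $(D_\ell,D_r)\in\mathbb D$ satisfies

$$
\mathcal N(i\omega)D_r\mathcal N(i\omega)^H\preceq\gamma^2D_\ell\qquad\text{for all }\omega\in\mathbb R, \tag{9}
$$

and that $A,B\in\mathcal{RH}_\infty$ with

$$
\|\Delta_E\|_\infty\le\rho,\qquad\|\Delta_F\|_\infty\le\rho. \tag{10}
$$

Then $\mathcal F_l(E,\hat\Sigma)$ is well-posed and internally stable, and

$$
\|V_C\Lambda_CW_C\|_\infty\le\gamma^2\rho. \tag{11}
$$

In particular, both requirements of Section II-C are met if $\gamma\le1$, $\rho\le1$ and $(\gamma,\rho)\ne(1,1)$.

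*Proof.* Put $\theta:=\gamma\rho$ and $\Delta:=\operatorname{diag}(\Delta_E,\Delta_F,\Delta_E)$. Define $P$, $Q$ and $G$ by

$$
D_\ell^{-1/2}V=\operatorname{diag}(P,V_C),\qquad WD_r^{1/2}=\operatorname{diag}(Q,W_C),\qquad G:=D_\ell^{-1/2}\mathcal ND_r^{1/2}.
$$

The square roots of $D_\ell$ and $D_r$ have the form (4), with $S^{1/2}$ and $d^{1/2}$ in place of $S$ and $d$. Since the first and third blocks of $\Delta$ are equal, these square roots cancel in $Q\Delta P$, and so

$$
\Lambda=Q\Delta P. \tag{12}
$$

By (9) and (10), we have $\|G\|\le\gamma$ and $\|\Delta\|\le\rho$ on the imaginary axis. Neither matrix has a pole in $\overline{\mathbb C}_+$, so the maximum modulus principle extends both bounds to $\overline{\mathbb C}_+$.

*Stability.* The upper left block of $G$ is $G_{11}=PN_{11}Q$. By (12),

$$
\det(I-N_{11}\Lambda)=\det(I-G_{11}\Delta).
$$

This has no zero in $\overline{\mathbb C}_+$, because $\|G_{11}\Delta\|\le\theta<1$ there. Thus Lemma 1 applies, and Cramer's rule gives $K\in\mathcal{RH}_\infty$. By (6), $R^{-1}\in\mathcal{RH}_\infty$ and

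$$
\begin{bmatrix}I&-E_{22}\\-\hat\Sigma&I\end{bmatrix}^{-1}
=\begin{bmatrix}R^{-1}&R^{-1}E_{22}\\K_1&I+K_1E_{22}\end{bmatrix}\in\mathcal{RH}_\infty .
$$

This proves well-posedness and internal stability, and $\Lambda_C\in\mathcal{RH}_\infty$ follows from (3).

*Accuracy.* Evaluate all matrices at a point $i\omega$. For a vector $w$, put $q:=PKE_{21}W_Cw$ and $z:=V_C\Lambda_CW_Cw$. By (7) and (12), $\operatorname{col}(q,z)=G\operatorname{col}(\Delta q,w)$. Taking norms gives

$$
\|z\|^2+(1-\theta^2)\|q\|^2\le\gamma^2\|w\|^2 .
$$

The lower right block of $G$ is zero, so also $\|z\|\le\theta\|q\|$. Therefore

$$
\|z\|^2\le\theta^2\|z\|^2+(1-\theta^2)\theta^2\|q\|^2\le\theta^2\gamma^2\|w\|^2,
$$

which is (11). ∎

**Remark 1 (strictness).** Theorem 2 of [1] is printed with $\gamma=\rho=1$, and its proof treats the matrix inequality as a strict norm bound. The result intended there is thus the case $\gamma<1$, $\rho=1$. Theorem 1 also covers the non-strict inequality $\gamma=1$ whenever $\rho<1$. The one remaining case, $\gamma=\rho=1$, is false by Example 1 below.

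**Remark 2 (sign).** We have $N^+=NJ$, where $J=\operatorname{diag}(-I,I,I,I)$ commutes with $W$. If $S_{12}=0$, then $JD_rJ=D_r$, so (9) is the same condition for $N$ and $N^+$. Theorem 1 then holds with the printed matrix. For general $S$, one may keep $N^+$, provided that $S_{12}$ and $S_{21}$ are negated in $D_r$ only. Without such a change the theorem is false, by Example 2.

## IV. Frequency-Based Specifications

The accuracy estimate involves one frequency at a time. It therefore also gives the corrected form of [1, Corollary 1], which is part (a) below. Part (b) shows that the stability guarantee does not require constant scalings.

**Corollary 1.** Let $\gamma,\rho\ge0$ with $\gamma\rho<1$.

(a) Fix $\omega\in\mathbb R$. In place of the stability assumptions, suppose that $N$, $A$ and $B$ are defined and have no pole at $i\omega$. Let the weights be square complex matrices, with $V_E,W_E,V_F,W_F$ invertible. Suppose that, at $i\omega$, the inequality in (9) holds for some $(D_\ell,D_r)\in\mathbb D$, and $\|\Delta_E\|,\|\Delta_F\|\le\rho$. Then $\Lambda_C$ is defined, has no pole at $i\omega$, and satisfies $\|V_C\Lambda_C(i\omega)W_C\|\le\gamma^2\rho$.

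(b) Let Assumption 1 hold, and let $A,B\in\mathcal{RH}_\infty$. Suppose that the hypotheses of (a) hold at every $\omega\in\mathbb R$, with the same $\gamma,\rho$ but with weights and scalings that may depend arbitrarily on $\omega$. Then $\mathcal F_l(E,\hat\Sigma)$ is well-posed and internally stable.

*Proof.* Write $L:=N_{11}\Lambda$ and $\theta:=\gamma\rho$.

(a) By (12), $L(i\omega)$ is similar to $G_{11}\Delta$, whose norm is at most $\theta$. Hence $I-L$ is invertible as a rational matrix, and $K$ has no pole at $i\omega$. Lemma 1 and the accuracy estimate now apply unchanged.

(b) Let $n=2p+m$. The same similarity gives $|\operatorname{tr}L^k|\le n\theta^k$ on the imaginary axis for all $k\ge1$. Since $L\in\mathcal{RH}_\infty$, these bounds hold on $\overline{\mathbb C}_+$. Fix $s\in\overline{\mathbb C}_+$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $L(s)$. The Taylor expansion

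$$
\sum_{j=1}^n\frac1{1-t\lambda_j}=\sum_{k\ge0}t^k\operatorname{tr}L(s)^k
$$

has radius of convergence greater than one, so no $\lambda_j$ equals $1$. Thus $\det(I-L)$ has no zero in $\overline{\mathbb C}_+$, and the stability argument concludes as before. ∎

The argument in (b) is an elementary form of the known maximum principle for the spectral radius; see [13] for such principles in control.

**Remark 3.** The guarantees for the two optimization problems in [1] follow as well, with $N$ as in (5). Theorem 3 of [1] is its Theorem 2 with scalar factors absorbed into $V_E$ and $V_F$, so it holds with the margin of Remark 1. In Theorem 4 of [1], $V$ and $W$ are positive diagonal matrices that commute with $D_\ell$ and $D_r$, respectively, and the constraint is

$$
\begin{bmatrix}W^{-2}D_r^{-1}&N^H\\N&V^{-2}D_\ell\end{bmatrix}\succ0
$$

at a single frequency. A Schur complement turns this into $\mathcal ND_r\mathcal N^H\prec D_\ell$. Corollary 1(a) then applies with $\rho=1$ and some $\gamma<1$.

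## V. Counterexamples to the Uncorrected Statement

This section is not needed for the proof. It shows that each correction is necessary even when the other has been made. The theorem places no restriction on model orders, so constant transfer matrices suffice.

### A. The case without a margin

**Example 1.** Let all signals be scalar, and take

$$
\Sigma=0,\qquad E=\operatorname{diag}(0,1),\qquad \hat E_{22}=2,\qquad\hat\Sigma=1 .
$$

Assumption 1 holds, both abstracted loops are well-posed, and $M=0$, $A=1$, $B=-1$. With identity weights and scalings, $\mathcal N\mathcal N^H=\operatorname{diag}(1,1,0,0)$ for both $N$ and $N^+$. Thus (9) and (10) hold with $\gamma=\rho=1$. However, $R=0$, so the reduced interconnection is not well-posed.

### B. The sign in the nominal model

The missing sign is already visible for scalar signals and $\hat\Sigma=\Sigma$. In that case $B=0$ and $\Lambda_C=0$, whereas the formula of [1, Theorem 1], which uses $N^+$, returns $2E_{12}M^2AE_{21}/(1-2MA)$. The next example shows that the discrepancy also invalidates the guarantee.

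**Example 2.** Take $E_{11}=0$, $E_{12}=E_{21}^\top=[\,0\ \ 1\,]$, $E_{22}=O$, and

$$
\Sigma=\frac13\begin{bmatrix}-1&0\\2&0\end{bmatrix},\qquad
\hat\Sigma=\frac19\begin{bmatrix}-3&4\\6&10\end{bmatrix},\qquad
\hat E_{22}=\begin{bmatrix}-1&0\\0&0\end{bmatrix}.
$$

Assumption 1 holds with $M=\Sigma$, and

$$
T=\begin{bmatrix}-\frac12&0\\1&0\end{bmatrix},\qquad
\hat R=\begin{bmatrix}\frac23&\frac49\\0&1\end{bmatrix},\qquad
B=\frac23\begin{bmatrix}0&1\\0&1\end{bmatrix},\qquad
\Lambda_C=\frac{10}9 .
$$

For $\varepsilon>0$, choose the invertible weights

$$
V_E=W_E=\operatorname{diag}(1,\varepsilon),\quad V_F=\operatorname{diag}(\varepsilon,1),\quad
W_F=\frac23\begin{bmatrix}\varepsilon&1\\0&1\end{bmatrix},\quad V_C=1,\quad W_C=\frac{19}{20}.
$$

Then $\Delta_E=\operatorname{diag}(-1,0)$ and $\Delta_F=\operatorname{diag}(0,1)$, so (10) holds with $\rho=1$. The accuracy requirement fails, since $V_C\Lambda_CW_C=19/18$.

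Nevertheless, for small $\varepsilon$ the printed matrix inequality holds strictly, with

$$
S=\frac12\begin{bmatrix}5&-4\\-4&5\end{bmatrix},\qquad d=1 .
$$

Here $D_\ell=D_r=:D$. Put $\mathcal N^+:=VN^+W$. By continuity, it suffices to show that $Z:=D-\mathcal N^+D(\mathcal N^+)^\top$ is positive definite at $\varepsilon=0$.

At $\varepsilon=0$, the matrix $\mathcal N^+$ vanishes outside the rows and columns of four coordinates: the first of block 1, the second of block 2, the first of block 3, and block 4. The matrix $D$ does not couple these to the other three coordinates, on which $Z$ agrees with $D\succ0$. On the four listed coordinates, $\mathcal N^+$ equals

$$
[\,a\ \ b\ \ a\ \ c\,]=
\begin{bmatrix}
-\frac13&\frac23&-\frac13&0\\
0&0&0&\frac{19}{20}\\
-\frac13&0&-\frac13&0\\
\frac23&\frac23&\frac23&0
\end{bmatrix}.
$$

The entries of $S$ sum to $1$, so the corresponding part of $\mathcal N^+D(\mathcal N^+)^\top$ is $aa^\top+bb^\top+cc^\top$. In $Z$, the second listed coordinate decouples, with diagonal entry $39/400$. The remaining three give

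$$
\frac1{18}\begin{bmatrix}35&-38&-4\\-38&43&4\\-4&4&2\end{bmatrix}.
$$

The integer matrix has leading principal minors $35$, $61$ and $90$. Hence $Z\succ0$, as claimed.

## VI. Conclusion

The guarantee for robust abstracted reduction follows from the three linear equations (8). The scaled matrix inequality ensures that they have a stable solution, which contains the closed-loop transfer matrices of the reduced interconnection. Taking norms then bounds the error. For a stable original interconnection and stable errors, this proves the theorem of [1] for all its weights and scalings, once the sign in the nominal model is restored and the case without a margin is excluded. Neither correction can be dropped.
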